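# Facets from Projection for the Single Assignment Hub Location Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polyhedron of the uncapacitated hub location problem with single assignment on $n$ nodes, in the space of the assignment and backbone traffic variables. Labbé and Yaman gave a polynomially separable family of valid inequalities and proved that three subfamilies define facets. When all traffic demands are positive, we determine all facet-defining members of this family. When zero demands are allowed, our conditions remain sufficient, but recognizing the facet-defining members is NP-complete. For positive demands, we also characterize the facets among the projection inequalities associated with two node sets. We then show that, for positive demands and $n$ large enough, any given nonnegative integer matrix occurs among the coefficients of a facet-defining projection inequality. For positive, polynomially bounded integer demands, the polyhedron has $n^{\Theta(n^2)}$ facets.

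**Keywords:** hub location; projection; facets; chain graphs; interval orders

## 1. INTRODUCTION

This article concerns the Uncapacitated Hub Location Problem with Single Assignment (UHL). Let $I$ be a set of $n\ge3$ nodes and $A$ the set of ordered pairs of distinct nodes. Each $(i,m)\in A$ is a commodity with rational traffic $t_{im}\ge0$. The traffic is *positive* if $t_{im}>0$ for all $(i,m)\in A$.

An *assignment* is a map $h:I\to I$ with $h(h(p))=h(p)$ for all $p$. Its fixed points are the hubs. For $(j,l)\in A$, let $x^h_{jl}$ be 1 if $h(j)=l$ and 0 otherwise. Let $z^h_{jl}$ be the total traffic of the commodities $(i,m)$ with $h(i)=j$ and $h(m)=l$. The UHL is to minimize a linear cost over
$$P_{UH}=\operatorname{conv}\{(x^h,z): h\text{ is an assignment},\ z\ge z^h\}\subseteq\mathbb R^A\times\mathbb R^A .$$
Throughout, $x_{pp}$ stands for $1-\sum_{q\ne p}x_{pq}$.

Labbé, Yaman, and Gourdin [8] proved that $P_{UH}$ is full dimensional and studied the facets involving only $x$ or only $z$. Labbé and Yaman [7] projected the flow variables out of the formulation of Skorin-Kapov et al. [11] and strengthened some of the resulting inequalities. They obtained up to $n(n-1)(2^{n-2}+2)$ facets linking $x$ and $z$, each with a single $z$ variable. They left open which of their other strengthened inequalities define facets. They also described all extreme rays of the projection cone for one commodity, and some extreme rays for several commodities.

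Projection has since been used in decomposition and cutting plane algorithms [1, 2, 4]. Facets are known for the multiple assignment problem [5] and for the quadratic semi-assignment polytope, which keeps the product variables [10]. To our knowledge, the facets of [7] remain the most general ones known that link $x$ and $z$ in $P_{UH}$.

Section 2 recalls the inequalities of [7, 8]. Section 3 characterizes the facets among the strengthened inequalities for positive traffic (Theorem 1), and proves that recognizing them is NP-complete for general traffic (Theorem 2). Section 4 treats facets with several $z$ variables, for positive traffic. It characterizes those given by two node sets (Theorem 3), constructs facets with prescribed coefficients (Theorem 4), and bounds the number of facets (Corollary 1).

## 2. PROJECTION INEQUALITIES AND TIGHT ASSIGNMENTS

The projection cone $H$ of [7] consists of the vectors $(\alpha,\sigma,\beta)\ge0$ such that
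$$\alpha^{im}_q-\sigma^{im}_l\le\beta_{ql}\qquad\forall (i,m)\in A,\ q,l\in I,$$
where $\beta_{qq}=0$. Each of its elements gives a valid *projection inequality*
$$\beta z\ge\sum_{(i,m)\in A}t_{im}\sum_{q\in I}\left(\alpha^{im}_qx_{iq}-\sigma^{im}_qx_{mq}\right).\tag{1}$$
These inequalities can be separated in polynomial time by linear programming.

Let $S,T\subseteq I$ be nonempty and disjoint, and let $F\subseteq A$. A special case of (1), due to [8], is
$$\sum_{j\in S}\sum_{l\in T}z_{jl}\ge\sum_{(i,m)\in F}t_{im}\Big(\sum_{j\in S}x_{ij}+\sum_{l\in T}x_{ml}-1\Big).\tag{2}$$
Whether (2) defines a facet is examined in [7] only for $|S|=|T|=1$.

Now fix $(j,l)\in A$ and put $U=I\setminus\{j,l\}$. Call $F\subseteq A$ *admissible* if it contains $(j,l)$ and has no arc entering $j$ or leaving $l$. Define $e_{im}=x_{im}+x_{mi}$, $e_{jm}=x_{jm}$, and $e_{il}=x_{li}$ for $i,m\in U$, and let $e_{jl}=0$. The strengthened inequalities, numbered (33) in [7], are
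$$z_{jl}\ge\sum_{(i,m)\in F}t_{im}\,(x_{ij}+x_{ml}+e_{im}-1),\qquad F\text{ admissible}.\tag{3}$$

**Proposition 1** (Labbé and Yaman [7]). *Inequalities (3) are valid and can be separated in polynomial time. They define facets of $P_{UH}$ in the following cases:*

1. *$F=\{(j,l)\}$;*
2. *$F$ consists of all arcs leaving $j$ or entering $l$;*
3. *$F=X\times(I\setminus X)$, where $j\in X$ and $l\notin X$.*

Consider a valid inequality $\beta z\ge f(x)$ with $\beta\ge0$, $\beta\neq0$, and $f$ affine. An assignment $h$ is *tight* if $\beta z^h=f(x^h)$. The tight assignments *span* if no nonzero affine function of $x$ vanishes on all of them.

**Lemma 1.** *The inequality $\beta z\ge f(x)$ defines a facet if and only if the following holds. Whenever $g$ is affine, $\gamma$ vanishes outside the support of $\beta$, and $\gamma z^h=g(x^h)$ for all tight $h$, the pair $(\gamma,g)$ is a multiple of $(\beta,f)$.*

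*In particular, it is necessary that the tight assignments span. This is also sufficient if $\beta$ has only one nonzero entry.*

**Proof.** The face is generated by the points $(x^h,z^h)$ with $h$ tight and by the unit rays of the variables $z_a$ with $\beta_a=0$. So the pairs $(\gamma,g)$ in the statement are exactly the equations satisfied by the face. The criterion follows because $P_{UH}$ is full dimensional. For the last assertion, subtract a multiple of $(\beta,f)$ to make $\gamma=0$. ∎

We write affine functions as $g(x)=g_0+\sum_{(p,q)\in A}g_{pq}x_{pq}$ and put $g_{pp}=0$. Then $g(x^h)=g_0+\sum_p g_{p\,h(p)}$. Hence, if $g$ has the same value at two assignments that differ only in sending $p$ to $q$ or to $q'$, then $g_{pq}=g_{pq'}$.

We describe an assignment by a list of moves $X\to q$, each meaning that the nodes of $X$ are assigned to $q$. Nodes that are not moved are hubs.

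## 3. FACETS WITH ONE TRAFFIC VARIABLE

Fix $(j,l)\in A$ and an admissible set $F$. At an assignment $h$, the slack of (3) is
$$\sum_{(i,m)\in A\setminus F}t_{im}x_{ij}x_{ml}+\sum_{(i,m)\in F}t_{im}\big((1-x_{ij})(1-x_{ml})-e_{im}\big).$$
Here $e_{im}\in\{0,1\}$, and $e_{im}=1$ implies $h(i)=h(m)\in U$. So every term is nonnegative. Thus $h$ is tight if and only if each commodity with $t_{im}>0$ satisfies:

- **(T1)** If $h(i)=j$ and $h(m)=l$, then $(i,m)\in F$.
- **(T2)** If $(i,m)\in F$, then $h(i)=j$, or $h(m)=l$, or $e_{im}=1$.

These conditions are preserved when we reverse all arcs and exchange $j$ and $l$. We refer to this as *symmetry*.

Let $G$ be the digraph formed by the arcs of $F\cap(U\times U)$ and their ends. Let $P$ be its set of tails, $Q$ its set of heads, and $N(i)$ the set of successors of $i$ in $G$. Components are those of the underlying undirected graph.

A *star* is a connected digraph whose arcs have a common end. The edges $\{p,h(p)\}$ of an assignment form disjoint stars. So a connected set of arcs that all have $e_{im}=1$ is a star.

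A *chain graph* is a possibly empty digraph in which no node is both a tail and a head, and in which the successor sets of the tails are nested. The latter condition is equivalent to the predecessor sets of the heads being nested.

### 3.1. The Characterization

**Theorem 1.** *Let $F$ be admissible. For any traffic $t\ge0$, inequality (3) defines a facet of $P_{UH}$ if both of the following hold:*

- **(C1)** *For every arc $(i,m)$ of $G$, we have $(i,l),(j,m)\in F$ and $(j,i),(m,l)\notin F$.*
- **(C2)** *$G$ is a chain graph, or every component of $G$ is a star.*

*If the traffic is positive, these conditions are also necessary.*

All three cases of Proposition 1 satisfy these conditions, with $G$ empty or complete bipartite.

We prove sufficiency in a form that also serves in Section 3.2. Assume (C1), which implies $P\cap Q=\varnothing$. An assignment is *local* to a component $D$ of $G$ if:

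- it moves only nodes of $D$;
- it sends each tail of $D$ to $j$ or into $D$, and each head of $D$ to $l$ or into $D$;
- it satisfies (T1) and (T2) for all pairs of nodes of $D$.

Local assignments, one for each component, combine into an assignment in which $j$ and $l$ are hubs. This combination satisfies (T2). By (C1), it can violate (T1) only at a tail and a head of different components.

**Lemma 2.** *Assume that (C1) holds and that every component of $G$ is a chain graph. Suppose that, for each component $D$, we can fix local assignments of the other components whose combination with every local assignment of $D$ is tight. Then (3) defines a facet.*

**Proof.** Let the affine function $g$ vanish on all tight assignments. By Lemma 1, it suffices to show that $g=0$.

*Step 1.* The assignment $P\to j$ is tight. Let $p\in U\setminus P$. The assignment stays tight if $p$ is moved to another node of $U\setminus P$. It also stays tight if $(p,l)\in F$ and $p$ is moved to $j$. If $(p,l)\notin F$, then no arc of $F$ leaves $p$, so both $I\to j$ and $I\setminus\{p\}\to j$ are tight. Hence
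$$g_{pq}=g_{pj}=0\qquad\forall p,q\in U\setminus P.$$
By symmetry, $g_{pq}=g_{pl}=0$ for all $p,q\in U\setminus Q$.

*Step 2.* Let $i\in P$ and $m\in Q\setminus N(i)$. Assign $Q\setminus\{m\}$ to $l$, and assign the predecessors of $m$ in $G$ to $m$. This assignment is tight, and it remains so when we add $i\to m$. Hence $g_{im}=0$. By symmetry, $g_{mi}=0$.

*Step 3.* Take a component $D$ and fix the other components as in the hypothesis. Number the tails of $D$ as $i_1,\dots,i_r$ so that the sets $N_k=N(i_k)$ satisfy $N_1\supseteq\dots\supseteq N_r$. Put $N_0=N_1$ and $N_{r+1}=\varnothing$. For $0\le k\le r$ and $N_{k+1}\subseteq B\subseteq N_k$, the moves
$$\{i_1,\dots,i_k\}\to j,\qquad B\to l$$
define a local assignment $h(k,B)$. Comparing $h(k-1,N_k)$ with $h(k,N_k)$ gives $g_{i_kj}=0$.

Let $m$ be a head of $D$, and let $s$ be the largest index with $m\in N_s$. Comparing $h(s,N_s)$ with $h(s,N_s\setminus\{m\})$ gives $g_{ml}=0$.

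For $1\le k\le s$, the assignment
$$\{i_1,\dots,i_{k-1}\}\to j,\qquad \{i_k,\dots,i_s\}\to m,\qquad N_k\setminus\{m\}\to l$$
is also local. Comparing it with $h(r,\varnothing)$ gives $g_{i_km}+\dots+g_{i_sm}=0$. As this holds for every $k\le s$, we get $g_{im}=0$ for every arc $(i,m)$ of $D$. By symmetry, $g_{mi}=0$.

*Step 4.* We now have $g_{pq}=0$ for all $p\in U$ and $q\in I$. The assignment $P\to j$ gives $g_0=0$, and the tight assignment $I\to l$ gives $g_{jl}=0$.

For $q\in U$, assign $j$, $q$, and the predecessors of $q$ in $G$ to $q$, and assign all other nodes to $l$. No node is assigned to $j$. Every arc of $F$ either has its head assigned to $l$, or enters $q$ and has its tail assigned to $q$. So the assignment is tight, and $g_{jq}=0$. By symmetry, $g_{lq}=0$ for all $q$. ∎

**Proof of Theorem 1.** (Sufficiency) If $G$ is a chain graph, it has at most one component, and Lemma 2 applies. If all components are stars, then each is a chain graph. Apply Lemma 2, assigning the leaves of every star other than $D$ to its center.

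(Necessity) Suppose that (3) defines a facet, so that the tight assignments span. The following holds for any traffic.

$(*)$ *If $(i,m)\in F$ and $t_{im}>0$, then some tight assignment has $h(i)=j$ and $h(m)=l$.*

Indeed, otherwise every tight assignment would satisfy the nontrivial equation $x_{ij}+x_{ml}+e_{im}=1$.

Now let the traffic be positive, and let $(i,m)$ be an arc of $G$. In the assignment given by $(*)$, both $j$ and $l$ are hubs. So (T1) yields $(i,l),(j,m)\in F$.

Suppose that $(j,i)\in F$. As the tight assignments span, one of them has $h(j)=m$. Condition (T2) for $(j,i)$ forces $h(i)=l$, and then (T2) fails for $(i,m)$. Hence $(j,i)\notin F$. By symmetry, $(m,l)\notin F$. This proves (C1).

Next, let two tails $i,i'$ have a common successor $m$ in $G$. Some tight assignment has $x_{im}\ne x_{i'm}$, say $h(i)=m\ne h(i')$. Condition (T2) gives $h(i')=j$, and $h(m')=l$ for all $m'\in N(i)\setminus\{m\}$. By (T1), $N(i)\subseteq N(i')$. So tails with a common successor have nested successor sets. By symmetry, heads with a common predecessor have nested predecessor sets.

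In a component $D$, choose a tail $i$ with $|N(i)|$ maximum. A tail with one successor in $N(i)$ has all its successors there. Since $D$ is connected, $N(i)$ contains all heads of $D$. Their predecessor sets are therefore nested, and $D$ is a chain graph.

Finally, let $D$ and $D'$ be distinct components. Apply $(*)$ to an arc of $D'$. By (T1), the resulting assignment sends no tail of $D$ to $j$ and no head of $D$ to $l$. By (T2), every arc of $D$ has $e_{im}=1$, so $D$ is a star. This proves (C2). ∎

For positive traffic, Theorem 1 raises the number of known facets of type (3) on each arc from at most $2^{n-2}+2$ to at least $n^{(1-o(1))n}$. To see this, fix disjoint sets $P,Q\subseteq U$ of size $r=\lfloor (n-2)/2\rfloor$. Number each of them in any order, and let $N(i_k)=\{m_k,\dots,m_r\}$. The resulting $(r!)^2$ inequalities differ in the coefficients of the variables $x_{im}$ with $(i,m)\in P\times Q$.

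### 3.2. General Traffic

Conditions (C1) and (C2) can be checked in polynomial time. Unless P = NP, no characterization with this property covers all traffic matrices.

**Theorem 2.** *Given $I$, $t$, $(j,l)$, and an admissible set $F$, it is NP-complete to decide whether (3) defines a facet of $P_{UH}$. This holds even for $t\in\{0,1\}^A$.*

**Proof.** By Lemma 1, a certificate consists of $n(n-1)+1$ tight assignments with affinely independent vectors $x^h$.

For hardness, we reduce from 3-SAT. A *gadget* is a digraph with four nodes and the arcs $(i,m),(i',m),(i',m')$. It is a chain graph but not a star. Given a formula, let $G$ have the following components:

- a single arc $(i_0,m_0)$;
- for each variable $y$, a gadget $D_y$ whose tails are labeled $y$ and $\bar y$;
- for each clause $c$, two gadgets $D_c$ and $D'_c$. The two heads of $D_c$ and one head of $D'_c$ are labeled by the three literals of $c$. The other head of $D'_c$ is called $m_c$.

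Let $I$ consist of $j$, $l$, and the nodes of $G$. Let $F$ consist of the arcs of $G$, the arc $(j,l)$, and the arcs in $P\times\{l\}$ and $\{j\}\times Q$. Then (C1) holds. Let $L$ consist of the following pairs, none of which is in $F$:

1. $(i_0,m)$ for each head $m$ of a variable gadget;
2. $(i,m)$ for each labeled tail $i$ and labeled head $m$ with complementary labels;
3. $(i,m_c)$ for each clause $c$ and each tail $i$ of $D_c$;
4. $(i,m_0)$ for each clause $c$ and each tail $i$ of $D'_c$.

Let the traffic be 1 on $L$ and on the arcs of $G$, and 0 elsewhere. A combination of local assignments is then tight if and only if no $(i,m)\in L$ has $h(i)=j$ and $h(m)=l$.

Suppose that (3) defines a facet. By $(*)$, some tight assignment has $h(i_0)=j$ and $h(m_0)=l$. Since a gadget is not a star, (T2) implies that each gadget has a tail assigned to $j$ or a head assigned to $l$. By the pairs of type 1, each $D_y$ has a tail assigned to $j$. Choose one such tail and declare its label true.

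By the pairs of type 4, each $D'_c$ has a head assigned to $l$. If this head is $m_c$, the pairs of type 3 force a head of $D_c$ to be assigned to $l$. In either case, a head labeled by a literal of $c$ is assigned to $l$. By the pairs of type 2, this literal is true. So the formula is satisfiable.

Conversely, suppose that the formula is satisfiable. We verify the hypothesis of Lemma 2. Order the gadgets with all $D_y$ first, then all $D_c$, then all $D'_c$. Pairs of types 2 and 3 go from an earlier gadget to a later one.

If $D$ is a gadget, assign the heads of all earlier gadgets to $l$, the tails of all later gadgets to $j$, and $i_0$ to $m_0$. No pair of $L$ is violated, whichever local assignment is used on $D$.

If $D$ is the arc $(i_0,m_0)$, fix a satisfying truth assignment. In each $D_y$, assign the tail with the true label to $j$. For each clause $c$, assign one head with a true label to $l$. If this head is in $D_c$, also assign $m_c$ to $l$. Otherwise, assign one tail of $D_c$ to $j$.

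Exactly one node of each gadget has now been moved. The arcs of the gadget not incident with this node form a star, whose leaves we assign to its center. These assignments are local. They violate no pair of $L$, whichever local assignment is used on $D$. ∎

## 4. FACETS WITH SEVERAL TRAFFIC VARIABLES

### 4.1. Inequalities Given by Two Node Sets

A set $F\subseteq W\times W$ is an *interval order on $W$* if the nodes of $W$ can be given closed bounded real intervals such that $(i,m)\in F$ exactly when the interval of $i$ lies strictly to the left of that of $m$. Linear orders are also taken to be strict.

Orders index the linear pieces of Lovász's extension of a submodular function [9], and they enter here for the same reason. The additional issues are that the hubs are themselves terminals and that several $z$ variables occur.

**Theorem 3.** *Let the traffic be positive, let $F\neq\varnothing$, and put $U=I\setminus(S\cup T)$. Inequality (2) defines a facet of $P_{UH}$ if and only if $S\times T\subseteq F$ and one of the following holds:*

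1. *$U=\varnothing$ and $F$ is a linear order on $I$;*
2. *$U\ne\varnothing$ and $F$ is an interval order on $S\cup T$.*

**Proof.** Put $a_p=\sum_{q\in S}x_{pq}$ and $c_p=1-\sum_{q\in T}x_{pq}$. Computing the slack as in Section 3 shows that an assignment is tight if and only if
$$a_i\ge c_m\quad\forall (i,m)\in F,\qquad\qquad c_m\ge a_i\quad\forall (i,m)\in A\setminus F.\tag{4}$$
The affine functions $a_p$ and $c_p$, $p\in I$, are pairwise distinct, except that $a_p=c_p$ when $U=\varnothing$.

(Necessity) Suppose that $(j,l)\in(S\times T)\setminus F$. Then $j$ and $l$ are not both hubs in any tight assignment, so $z^h_{jl}=0$ for all tight $h$. By Lemma 1, inequality (2) reads $z_{jl}\ge0$. For $(i,m)\in F$, no tight assignment can then have $a_i=1$ and $c_m=0$. So all tight assignments satisfy $a_i=c_m$, and they do not span. Hence $S\times T\subseteq F$.

If $(i,m)\in F$ and $m\in U$, then (4) forces $x_{im}=0$. If $i\in U$, it forces $x_{mi}=0$. So no arc of $F$ meets $U$.

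Consider the inequalities (4), together with $c_p\ge a_p$ for all $p$ if $U\ne\varnothing$. They contain no directed cycle, since otherwise two distinct functions would agree on all tight assignments. We can therefore list the functions so that the left-hand side of each inequality precedes its right-hand side. Then $(i,m)\in F$ if and only if $a_i$ precedes $c_m$. If $U=\varnothing$, this makes $F$ a linear order. Otherwise, give $p$ the interval from the position of $c_p$ to that of $a_p$.

(Sufficiency) Let $(\gamma,g)$ be as in Lemma 1. Assignments with all hubs in $S$ are tight and have $\gamma z^h=0$. For $p\in I$ and distinct $q,q'\in S$, there are two such assignments that differ only in sending $p$ to $q$ or to $q'$. Hence $g_{pq}$ is constant over $q\in S$. Likewise, it is constant over $q\in T$.

For $(j,l)\in S\times T$, the assignment $S\to j$, $T\to l$ is tight. The value of $g$ at this assignment does not depend on $(j,l)$, and it equals $\gamma_{jl}\sum_{i\in S,\,m\in T}t_{im}$. So $\gamma$ is constant on $S\times T$. After subtracting a multiple of the equation of (2), we may assume that $\gamma=0$. It remains to show that $g_{pq}$ does not depend on $q$, for then $g_{pq}=g_{pp}=0$ and $g=0$.

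In case 1, let $j$ be the first and $l$ the last node of the order. Then $j\in S$ and $l\in T$. Start from $I\to l$ and move the nodes to $j$ one at a time, in order. All these assignments satisfy (4), so $g_{pj}=g_{pl}$ for all $p$.

In case 2, we may assume that all interval endpoints are distinct. Let $j$ be the node whose interval ends first and $l$ the node whose interval starts last. Again $j\in S$ and $l\in T$. Fix any $u\in U$, start from $I\to l$, and proceed one node at a time:

- Make the nodes of $U$ hubs.
- Scan the endpoints from left to right. Move $p$ from $l$ to $u$ at its left endpoint, and from $u$ to $j$ at its right endpoint.
- Move the nodes of $U$ to $j$.

Each map obtained is an assignment, because $l$ is the last node to leave $l$ and $j$ is the first to reach $j$. Each satisfies (4), because $i$ reaches $j$ before $m$ leaves $l$ exactly when $(i,m)\in F$. Hence $g_{pl}=g_{pu}=g_{pj}$ for $p\in S\cup T$, and $g_{pl}=g_{pj}=0$ for $p\in U$.

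Finally, for $p,u\in U$, the assignment $S\to j$, $T\to l$ stays tight when we add $p\to u$. So $g_{pu}=0$. ∎

For given $S$ and $T$, these facets can be separated with $O(n^2)$ arithmetic operations at any point with $x_{pq}\ge0$ for all $p,q\in I$. If $U=\varnothing$, sort each of $S$ and $T$ by nonincreasing $a_p$. Otherwise, add to $S\times T$ the pairs $(i,m)$ within $S$ or within $T$ that have $a_i>c_m$. This maximizes the right-hand side of (2) over the facet-defining choices. The result is an interval order, represented by $[-c_p,-a_p]$ for $p\in S$ and $[2-c_p,2-a_p]$ for $p\in T$.

### 4.2. Inequalities with Prescribed Coefficients

For one commodity, all extreme rays of the projection cone are generated by 0–1 vectors [7]. So are the multicommodity extreme rays listed in [7]. We now show that the rays needed to describe $P_{UH}$ can be far more complicated.

An *addition chain* is a finite set $V$ of positive integers that contains 1 and in which every other element is a sum of two, possibly equal, elements of $V$. Since $\{1,\dots,M\}$ is an addition chain, the next theorem applies to every nonnegative integer matrix.

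**Theorem 4.** *Let $V$ be an addition chain and $C$ an $r\times s$ matrix with entries in $V\cup\{0\}$. Suppose that the traffic is positive and that*
$$n\ge r+s+3|V|+2\lceil\log_2(r+1)\rceil+1.$$
*Then some extreme ray of $H$ gives a facet-defining inequality (1) whose matrix $\beta$ is integer, has an entry equal to 1, and contains $C$ as a submatrix.*

We first define the inequality. Partition $I$ into nonempty sets $P$, $Q$, and $U$, and fix $u\in U$. Let $\beta\ge0$ vanish outside $P\times Q$. We call the nodes of $P$ *rows* and those of $Q$ *columns*. For $(i,m)\in P\times Q$ and $q\in I$, put
$$d^{im}_q=\max_{l\in I}\big(\min\{\beta_{il},\beta_{im}\}-\beta_{ql}\big).\tag{5}$$
Then $0\le d^{im}_q\le\beta_{im}$. Consider
$$\beta z\ge\sum_{(i,m)\in P\times Q}t_{im}\Big(\sum_{l\in I}\min\{\beta_{il},\beta_{im}\}\,x_{ml}-\sum_{q\in I}d^{im}_qx_{iq}\Big).\tag{6}$$
This is a projection inequality. For $(i,m)\in P\times Q$, take
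$$\alpha^{im}_q=\beta_{im}-d^{im}_q,\qquad \sigma^{im}_l=\beta_{im}-\min\{\beta_{il},\beta_{im}\},$$
and take zero multipliers for the other commodities. Maxima of row differences like (5), without the truncation at $\beta_{im}$, appear in the linearization of Espejo et al. [1, constraints (6b)].

Call an assignment *regular* if it sends only rows to rows and only columns to columns. Suppose that $h$ is regular, or has no hub in $P$, or has no hub in $Q$. Then commodities outside $P\times Q$ contribute nothing to $\beta z^h$. So $h$ is tight provided that, for each $(i,m)\in P\times Q$, the maximum in (5) for $q=h(i)$ is attained at $l=h(m)$.

The following maximizers are read off from (5). We write $v^+=\max\{v,0\}$.

- **(M1)** If $q=i$, the maximum is 0. It is attained whenever $\beta_{il}\le\beta_{im}$.
- **(M2)** If $\beta_{ql}=0$ and $\beta_{il}\ge\beta_{im}$, the maximum is $\beta_{im}$ and is attained at $l$.
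- **(M3)** If row $q$ is constant on $Q$ with value $v$, the maximum is $(\beta_{im}-v)^+$. It is attained at $m$ if $\beta_{im}\ge v$, and at $u$ if $\beta_{im}\le v$.
- **(M4)** If $\beta_{ql}\ge\beta_{il}$ for all $l$, the maximum is 0 and is attained at $u$.
- **(M5)** If $\delta>0$ and $\beta_{ql}=(\beta_{il}-\delta)^+$ for all $l$, the maximum is $\min\{\beta_{im},\delta\}$. It is attained at $m$, and at every $l$ with $\delta\le\beta_{il}\le\beta_{im}$.

For distinct columns $m$ and $l$, let $h_{ml}$ be the assignment with $m\to l$, and with $i\to u$ for every row $i$ such that $\beta_{il}>\beta_{im}$. By (M1) and (M2), it is tight, and it stays tight if $m$ is made a hub again.

**Proof of Theorem 4.** *Construction.* Put $M=\max V$ and $\lambda=\lceil\log_2(r+1)\rceil$. Take $s$ columns for $C$, one column $\nu_v$ for each $v\in V$, and $2\lambda$ *code columns*. Take the following rows.

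- There are $r$ rows that carry $C$ in the first $s$ columns and are zero in the columns $\nu_v$.
- Row $\rho_0$ is zero in the first $s$ columns and has entry $v$ in column $\nu_v$.
- These $r+1$ rows receive distinct binary words of length $\lambda$. In the code columns, each of them has $M$ times its word, followed by $M$ times the complementary word.
- For $\delta\in V\setminus\{M\}$, row $\rho_\delta$ is given by $\beta_{\rho_\delta l}=(\beta_{\rho_0l}-\delta)^+$.
- For $v\in V$, row $\kappa_v$ is constant on $Q$ with value $v$.

There are $r+2|V|$ rows and $s+|V|+2\lambda$ columns, so at least one node is left for $U$. Every entry in a code column is either zero or the maximum of its row.

*The tight assignments span.* Let the affine function $g$ vanish on all tight assignments. By (M1) and (M2), the identity is tight, and it stays tight if a single node is moved to a node of $U$. Hence $g_0=0$, and $g_{pq}=0$ for all $p\in I$ and $q\in U$.

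By (M1), any assignment in which all rows and no columns are hubs is tight. Let $q\in P$. For $p\in Q$, the assignment $Q\setminus\{p\}\to u$, $p\to q$ gives $g_{pq}=0$. For $p\in U$, the assignment $Q\cup\{p\}\to q$ then gives $g_{pq}=0$.

Exchanging $P$ and $Q$ in these assignments and using (M2), we get $g_{pq}=0$ for $p\notin Q$ and $q\in Q$. The assignments $h_{ml}$ give $g_{ml}=0$ for $m,l\in Q$.

It remains to treat $g_{iq}$ for distinct rows $i$ and $q$. It suffices to find a tight assignment in which $i\to q$ is the only move from a row to another row. There are three cases.

(a) Suppose that $q=\kappa_v$. Use $i\to q$, and $m\to u$ for every column $m$ with $\beta_{im}<v$. This is tight by (M1) and (M3).

(b) Suppose that $i=\rho_\delta$ and $q=\rho_\varepsilon$, where either index may be 0. If $\varepsilon>\delta$, the single move $i\to q$ is tight by (M1) and (M5). If $\varepsilon<\delta$, the assignment $i\to q$, $Q\to u$ is tight by (M1) and (M4).

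(c) In all other cases, there is a code column $l$ with $\beta_{ql}=0<\beta_{il}$. Use $i\to q$, $Q\to l$, and $p\to u$ for every row $p\ne i$ with $\beta_{pl}>0$. The moved rows attain their maxima in column $l$, so (M2) applies to them. Statement (M1) applies to the other rows.

Thus $g=0$.

*The traffic coefficients are determined.* Now let $(\gamma,g)$ be as in Lemma 1, with $\gamma_{pp}=0$. Suppose that four regular tight assignments agree except at a row $i$ and a column $m$, where they realize all choices of $h(i)\in\{q,q'\}$ and $h(m)\in\{l,l'\}$. Take the alternating sum of their four equations. The function $g$ cancels, and so does every commodity other than $(i,m)$. As $t_{im}>0$, we obtain
$$\gamma_{ql}-\gamma_{ql'}=\gamma_{q'l}-\gamma_{q'l'}.\tag{7}$$
We apply (7) three times.

First, for distinct columns $m$ and $l$, start from $h_{ml}$ and vary $h(\kappa_v)\in\{\kappa_v,u\}$ and $h(m)\in\{m,l\}$. The four assignments are tight by (M1) and (M2). By (7), $\gamma_{\kappa_vm}=\gamma_{\kappa_vl}$. Denote this common value by $w_v$.

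Second, let $\beta_{im}=v\in V$ with $i\ne\kappa_v$. Start from the assignment in (a), and vary $h(i)\in\{i,\kappa_v\}$ and $h(m)\in\{m,u\}$. The four assignments are tight by (M1) and (M3). Hence
$$\gamma_{im}=w_v\quad\text{whenever }\beta_{im}=v\in V.\tag{8}$$

Third, let $\delta\in V\setminus\{M\}$, and let $m$ be a column with $\beta_{\rho_0m}=v>\delta$. Then $v\in V$, and both $\rho_0$ and $\rho_\delta$ are hubs in $h_{m\nu_\delta}$. Starting from this assignment, vary $h(\rho_0)\in\{\rho_0,\rho_\delta\}$ and $h(m)\in\{m,\nu_\delta\}$. The four assignments are tight by (M1), (M2), and (M5). Since $\beta_{\rho_\delta\nu_\delta}=0$, we have $\gamma_{\rho_\delta\nu_\delta}=0$. So (7) and (8) give
$$\gamma_{\rho_\delta m}=w_v-w_\delta.\tag{9}$$

Let $v=\delta+\delta'$ with $v,\delta,\delta'\in V$. Then $\beta_{\rho_\delta\nu_v}=\delta'$, so (8) and (9) give $w_v=w_\delta+w_{\delta'}$. By induction, $w_v=vw_1$ for all $v\in V$. Every positive entry of $\beta$ is covered by (8) or (9), and therefore $\gamma=w_1\beta$. Since the tight assignments span, $g$ is $w_1$ times the right-hand side of (6). By Lemma 1, inequality (6) defines a facet.

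Finally, write $(\alpha,\sigma,\beta)$ as a sum of vectors on extreme rays of the pointed cone $H$. Each summand gives a valid inequality that holds with equality on this facet, and hence is a multiple of (6). At least one of these multiples is positive, and scaling it gives (6). ∎

### 4.3. The Number of Facets

**Corollary 1.** *Let the traffic be positive.*

1. *For $n\ge8$, some facet-defining projection inequality has two positive $z$ coefficients with ratio $2^{\lfloor(n-8)/3\rfloor}$.*
2. *Projection inequalities define at least $n^{(1/4-o(1))n^2}$ facets of $P_{UH}$. The $o(1)$ term does not depend on the traffic.*
3. *If the traffic is also integer and bounded by a fixed polynomial in $n$, then $P_{UH}$ has $n^{\Theta(n^2)}$ facets.*

**Proof.** For part 1, put $k=\lfloor(n-5)/3\rfloor$. Apply Theorem 4 with $V=\{1,2,4,\dots,2^{k-1}\}$ and the $1\times1$ matrix $C=(2^{k-1})$.

For part 2, let $n$ be large, $M=\lfloor n/\log_2n\rfloor$, $V=\{1,\dots,M\}$, and
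$$r=s=\big\lfloor(n-3M-2\lceil\log_2n\rceil-1)/2\big\rfloor=(1/2-o(1))n.$$
Use the same nodes in the construction for every $C$. All the matrices $\beta$ share the row $\kappa_1$, so distinct matrices $C$ give nonproportional inequalities. There are $(M+1)^{r^2}=n^{(1/4-o(1))n^2}$ choices of $C$.

For part 3, only the upper bound remains. We adapt the volume argument used for 0–1 polytopes, which goes back to Bárány (see [3, 6]). Let $\tau$ be the total traffic and $d=2n(n-1)$. Let $P'$ be the convex hull of the points $(x^h,z)$ with $z^h_a\le z_a\le\tau+1$ for all $a\in A$. This polytope has integer vertices, lies in $P_{UH}$, and has volume at most $(\tau+1)^{d/2}$.

The polytope $P'$ contains each point $(x^h,z^h)$ and its translates by the unit rays of the $z$ variables. Hence it has dimension $d$, and distinct facets of $P_{UH}$ induce distinct facets of $P'$.

Triangulate $P'$ using its vertices. Each $d$-simplex has volume at least $1/d!$, and each facet of $P'$ contains a facet of one of these simplices. So $P_{UH}$ has at most $(d+1)!\,(\tau+1)^{d/2}=n^{O(n^2)}$ facets. ∎

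## 5. CONCLUSION

For positive traffic, we determined which strengthened inequalities (3) define facets of $P_{UH}$, and we did the same for the projection inequalities (2) with $F\ne\varnothing$. The first answer is given by chain graphs and star forests, and the second by linear and interval orders. The conditions for (3) remain sufficient when some demands vanish, but exact recognition then becomes NP-complete.

For positive traffic, the projection of the flow formulation defines at least $n^{(1/4-o(1))n^2}$ facets without any lifting, and some of these have exponentially large coefficient ratios. For positive, polynomially bounded integer traffic, this count is best possible up to the constant in the exponent. The exact constant, and the computational value of the new facets, remain open.
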